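\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\child}{\vartriangleleft}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{Nested bandits without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the arms of an adversarial bandit are grouped in a hierarchy and share parts of their costs, regret can scale with an effective number of arms that is far below the actual one. Martin, Mertikopoulos, Rahier and Zenati proved such a bound for their \emph{nested exponential weights} (NEW) algorithm by developing the convex duality of a nested entropy. We give a self-contained proof of their theorem in about a page, with the same constants and for all hierarchies, uncertainty parameters and non-increasing learning rates. Jensen's inequality bounds the change in the nested score by the corresponding expression for ordinary exponential weights, and the triangle inequality bounds the second moment of the cost estimator. The textbook analysis of EXP3 then applies. No entropy, convex conjugate or gradient is needed.
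\end{abstract}

\maketitle

\section{Introduction}

Suppose that a parcel must be shipped every day by one of two carriers, each with a hundred drop-off points. The invoice has two lines: a carrier's fee of at most $0.99$, and a handling charge of at most $0.01$ that depends on the drop-off point. Both may change arbitrarily from day to day. A customer who reads only the total faces a bandit problem with $200$ arms. One who reads both lines faces what is almost a problem with two.

Martin, Mertikopoulos, Rahier and Zenati \cite{MMRZ22} made this precise for hierarchies of any depth. Their \emph{nested exponential weights} (NEW) algorithm samples an arm by nested logit choice \cite{McF78} and estimates each line of the invoice separately. With $n$ arms and suitable tuning, its regret after $T$ stages is at most $2\sqrt{\neff\log n\cdot T}$. The effective number of arms $\neff$ is below $2.4$ in the example above.

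This bound has the same form as that of EXP3 \cite{ACFS02}, but its proof is much longer. It identifies the choice rule with the gradient of the conjugate of a nested entropy, carries a second-order expansion through the hierarchy, and tracks a Fenchel coupling over time.

\para{Our contributions}
We prove the main theorem of \cite{MMRZ22} in full, directly from the definition of the algorithm. Let $\Phi(y)$ be the score that nested logit choice assigns to the root of the hierarchy, $P(y)$ its choice distribution, and $\mu_L$ the smallest of its uncertainty parameters. The key step is the comparison
\begin{equation}\label{eq:key}
\Phi(y-c)-\Phi(y)\le \mu_L\log\sum_{a}P_a(y)\,e^{-c_a/\mu_L},
\end{equation}
which follows from Jensen's inequality. For ordinary exponential weights, \eqref{eq:key} is an equality, and it is the first line of the usual regret analysis. That analysis needs only the inequality, so it extends to NEW without any variational description of the choice rule. Our second observation is that $\sqrt{\neff}$ bounds a sum of $L^2$ norms, one for each level. The second-moment bound for the estimator is therefore the triangle inequality.

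\para{Related work}
The model, the algorithm, and the statements of Theorem~\ref{thm:main} and Proposition~\ref{prop:est} are from \cite{MMRZ22}. So are the quadratic bound in Lemma~\ref{lem:step} and the identity \eqref{eq:rec} that starts its proof; in other notation, these are Proposition~B.1 and Lemma~B.2 there. We reprove everything we use. The potential argument is the standard one for anytime EXP3 \cite[Theorem~3.1]{BCB12}. The use of monotonicity in the learning rate is also well known \cite{Nes09,RvEGK14}, and it appears in \cite{MMRZ22}.

The closest later analysis we know is that of Eldowa, Rahier, Cablant, Mertikopoulos and Gaillard \cite[Section~5]{ERCMG26}. They bound the regret of ``follow the regularized leader'' (FTRL) for general nested regularizers, and explain how to recover the variance term of \cite{MMRZ22} by charging all estimated losses to the last level. Inequality \eqref{eq:key} is a direct counterpart of that step. They also note that the same variance bound holds for ordinary exponential weights, and they remove the factor $\log n$ with a different algorithm based on the Tsallis entropy. We compare the proofs in Section~\ref{sec:results}. Nested regularizers are studied further in \cite{MS24,EG26}.

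Melo and M\"uller \cite{MM23} also use the root score as a potential, for two-level generalized nested logit models, in the framework of Abernethy, Lee and Tewari \cite{ALT15}. They bound the diagonal of its Hessian and use the ordinary bandit estimator, so their guarantee scales with $n$ rather than $\neff$.

\section{The model}

\subsection{Attributes and classes}
Let $\cA$ be a set of $n$ alternatives. Let $\cS_0,\dots,\cS_L$ be partitions of $\cA$, each refining the one before, where $\cS_0=\{\cA\}$ and $\cS_L$ consists of the singletons. A member of $\cS_\ell$ is a \emph{class} of level $\ell$. Classes of different levels are regarded as distinct even if they are equal as sets. We write $S'\child S$ if $S'\subseteq S$ and the level of $S'$ is one more than that of $S$. The classes thus form a tree with root $\cA$, and we identify its leaves with the alternatives. The class of level $\ell$ that contains $a$ is denoted by $S_\ell(a)$.

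\subsection{The loss model}
Each class $S$ other than the root carries a cost increment $r_S\in[0,R_S]$, where the ranges $R_S$ are fixed. The cost of $a\in\cA$ is
\[
c_a=\sum_{\ell=1}^L r_{S_\ell(a)}.
\]
Let $n_\ell=|\cS_\ell|$, and let $\bar R_\ell$ be the root mean square of the ranges at level $\ell$. The \emph{effective number of alternatives} is defined by
\begin{equation}\label{eq:neff}
\sqrt{\neff}=\sum_{\ell=1}^L\sqrt{n_\ell}\,\bar R_\ell
=\sum_{\ell=1}^L\Bigl(\sum_{S\in\cS_\ell}R_S^2\Bigr)^{1/2}.
\end{equation}

\begin{remark}
In \cite{MMRZ22}, the range of an increment is first indexed by the parent class. In the definition of $\neff$ and in the proofs, it is indexed by the class itself. We follow the latter convention; if ranges are given per parent, let $R_S$ be the one given for the parent of $S$. The normalization $c_a\le1$ of \cite{MMRZ22} will not be needed.
\end{remark}

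\subsection{Sequence of events}
At each stage $t=1,2,\dots$, the learner chooses a distribution $X_t\in\Delta(\cA)$ and the adversary chooses increments $r_t=(r_{S,t})_S$, with cost vector $c_t$. Both choices may depend on the past. The learner then draws $a_t\sim X_t$ with fresh randomness and observes $r_{S,t}$ for the classes $S$ that contain $a_t$. The regret against a fixed $p\in\Delta(\cA)$ is
\[
\Reg_p(T)=\sum_{t=1}^T\ip{c_t}{X_t-p}.
\]

\section{The nested exponential weights algorithm}

\subsection{Scores and nested logit choice}
Fix \emph{uncertainty parameters} $\mu_1\ge\dots\ge\mu_L>0$. A vector $y\in\R^{\cA}$ assigns a \emph{score} to every class. At the leaves $\Phi_a(y)=y_a$, and
\begin{equation}\label{eq:score}
\Phi_S(y)=\mu_\ell\log\sum_{S'\child S}\exp\bigl(\Phi_{S'}(y)/\mu_\ell\bigr)
\qquad\text{for }S\in\cS_{\ell-1}.
\end{equation}
We write $\Phi=\Phi_{\cA}$ for the score of the root. \emph{Nested logit choice} walks from the root to a leaf, moving from $S\in\cS_{\ell-1}$ to $S'\child S$ with probability
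\begin{equation}\label{eq:nlc}
P_{S'|S}(y)=\exp\bigl([\Phi_{S'}(y)-\Phi_S(y)]/\mu_\ell\bigr).
\end{equation}
By \eqref{eq:score}, these probabilities sum to $1$ over the children of $S$. The walk ends at $a$ with probability $P_a(y)=\prod_{\ell=1}^L P_{S_\ell(a)|S_{\ell-1}(a)}(y)>0$.

\subsection{The nested importance weighted estimator}
Let $x\in\Delta(\cA)$ have full support, and put $x_S=\sum_{a\in S}x_a$. After drawing $\hat a\sim x$, the learner can compute
\begin{equation}\label{eq:est}
\hat r_S=\frac{\mathbf 1\{\hat a\in S\}}{x_S}\,r_S,
\qquad
\hat c_a=\sum_{\ell=1}^L\hat r_{S_\ell(a)}\ge0 .
\end{equation}
The following properties are proved in Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:est}
We have $\E[\hat c]=c$ and $\E\bigl[\sum_a x_a\hat c_a^2\bigr]\le\neff$.
\end{proposition}

\subsection{The algorithm}
Fix learning rates $\eta_1,\eta_2,\dots>0$ and set $Y_1=0\in\R^{\cA}$. At stage $t$, the algorithm performs
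\begin{equation}\label{eq:NEW}\tag{NEW}
X_t=P(\eta_tY_t),\qquad a_t\sim X_t,\qquad Y_{t+1}=Y_t-\hat c_t,
\end{equation}
where $\hat c_t$ is given by \eqref{eq:est} with $x=X_t$, $\hat a=a_t$ and $r=r_t$. As in the text and the analysis of \cite{MMRZ22}, the learning rate is applied before the scores are propagated by \eqref{eq:score}.

\section{Analysis and results}\label{sec:results}

The following is Theorem~1 of \cite{MMRZ22}.

\begin{theorem}\label{thm:main}
Let $\mu_1\ge\dots\ge\mu_L>0$, and let $\eta_t>0$ be non-increasing. For every $p\in\Delta(\cA)$ and $T\ge1$, the algorithm \eqref{eq:NEW} satisfies
\begin{equation}\label{eq:main}
\E[\Reg_p(T)]\le\frac{H}{\eta_{T+1}}+\frac{\neff}{2\mu_L}\sum_{t=1}^T\eta_t,
\qquad\text{where }H=\Phi(0).
\end{equation}
In particular, if $\mu_1=\dots=\mu_L=\sqrt{\neff/2}$ and $\eta_t=\sqrt{\log n/(2t)}$, then
\begin{equation}\label{eq:tuned}
\E[\Reg_p(T)]\le2\sqrt{\neff\log n\cdot T}.
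\end{equation}
\end{theorem}

Unrolling \eqref{eq:score} at $y=0$ gives the explicit form of the constant,
\[
H=\mu_1\log\sum_{S_1\child\cA}\biggl[\sum_{S_2\child S_1}\cdots
\Bigl[\sum_{S_L\child S_{L-1}}1\Bigr]^{\mu_L/\mu_{L-1}}\cdots\biggr]^{\mu_2/\mu_1}.
\]
The tuning in \eqref{eq:tuned} presupposes $n\ge2$ and $\neff>0$. In the remaining cases every policy has zero regret.

\para{Proof outline}
We follow the potential $W_t=[\Phi(\eta_tY_t)-H]/\eta_t$. Since $\Phi$ is convex, lowering the learning rate cannot increase it (Appendix~\ref{app:score}). By \eqref{eq:key}, each update decreases it by the learner's estimated cost, up to a quadratic term that Proposition~\ref{prop:est} controls (Appendix~\ref{app:aux}). Summing over $t$ and using $\Phi(y)\ge\max_a y_a$ gives the theorem (Appendix~\ref{app:regret}).

\para{Comparison with earlier proofs}
The table shows what becomes of each part of the original proof. The numbering is that of the arXiv version of \cite{MMRZ22}.

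\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.56\textwidth}p{0.35\textwidth}}
\hline
In \cite{MMRZ22} & Here\\
\hline
Nested entropy, its conjugate and its optimality conditions (Propositions A.1 and A.2) & Not needed\\
Two inductions on nested power sums (Lemmas B.1--B.4) & Jensen's inequality, with one expansion at the end\\
Expansion of the second moment, with optimized weights for the cross terms (Proposition 1) & Triangle inequality\\
Fenchel coupling and energy inequality (Propositions 2 and C.1--C.3) & Telescoping the root score\\
\hline
\end{tabular}
\end{center}

To prove Theorem~\ref{thm:main} by the route of \cite{ERCMG26}, one must still identify \eqref{eq:nlc} with FTRL for unequal $\mu_\ell$. One then needs the FTRL inequality for time-varying regularizers and a stability bound in terms of Bregman divergences of a conjugate function. Lemmas~\ref{lem:convex} and~\ref{lem:step} below and one telescoping sum replace these three ingredients. Both routes need the second-moment bound.

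\appendix

\section{The root score and its properties}\label{app:score}

\begin{lemma}\label{lem:convex}
For every $y\in\R^{\cA}$, we have $\Phi(y)\ge\max_a y_a$, and $[\Phi(\eta y)-H]/\eta$ is non-decreasing in $\eta>0$.
\end{lemma}

\begin{proof}
For $\mu>0$, the map $u\mapsto\mu\log\sum_i e^{u_i/\mu}$ is convex, increasing in each coordinate, and at least $\max_i u_i$. By \eqref{eq:score}, $\Phi$ is a composition of such maps, so it is convex and at least $\max_a y_a$. Since $H=\Phi(0)$, the quotient is the slope of the chord of the convex function $s\mapsto\Phi(sy)$ over $[0,\eta]$. It is therefore non-decreasing in $\eta$.
\end{proof}

\section{Auxiliary bounds}\label{app:aux}

\begin{lemma}\label{lem:step}
For all $y\in\R^{\cA}$ and $c\in[0,\infty)^{\cA}$,
\[
\Phi(y-c)-\Phi(y)
\le\mu_L\log\sum_a P_a(y)\,e^{-c_a/\mu_L}
\le-\ip{c}{P(y)}+\frac1{2\mu_L}\sum_a P_a(y)\,c_a^2 .
\]
\end{lemma}

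\begin{proof}
Put $d_S=\Phi_S(y-c)-\Phi_S(y)$. For $S\in\cS_{\ell-1}$, the definitions \eqref{eq:score} and \eqref{eq:nlc} give
\begin{equation}\label{eq:rec}
e^{d_S/\mu_\ell}
=\sum_{S'\child S}e^{[\Phi_{S'}(y-c)-\Phi_S(y)]/\mu_\ell}
=\sum_{S'\child S}P_{S'|S}(y)\,e^{d_{S'}/\mu_\ell}.
\end{equation}
Raise both sides to the power $\mu_\ell/\mu_L\ge1$. By Jensen's inequality,
\[
e^{d_S/\mu_L}\le\sum_{S'\child S}P_{S'|S}(y)\,e^{d_{S'}/\mu_L}.
\]
Iterating this from the root to the leaves, where $d_a=-c_a$, we get $e^{d_{\cA}/\mu_L}\le\sum_aP_a(y)e^{-c_a/\mu_L}$. This is the first inequality. The second follows from $\log z\le z-1$ and from $e^{-u}\le1-u+u^2/2$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
The event $\hat a\in S$ has probability $x_S$. Hence $\E[\hat r_S]=r_S$, which gives $\E[\hat c]=c$, and $x_S\,\E[\hat r_S^2]=r_S^2\le R_S^2$. For random vectors $f\in\R^{\cA}$, consider the $L^2$ norm $\|f\|=(\E[\sum_a x_af_a^2])^{1/2}$. By the triangle inequality and \eqref{eq:neff},
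\[
\|\hat c\|
\le\sum_{\ell=1}^L\bigl\|(\hat r_{S_\ell(a)})_{a\in\cA}\bigr\|
=\sum_{\ell=1}^L\Bigl(\sum_{S\in\cS_\ell}x_S\,\E[\hat r_S^2]\Bigr)^{1/2}
\le\sqrt{\neff}.\qedhere
\]
\end{proof}

\section{Regret analysis}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W_t=[\Phi(\eta_tY_t)-H]/\eta_t$. Apply Lemma~\ref{lem:convex} with $\eta_{t+1}\le\eta_t$, and then Lemma~\ref{lem:step} with $y=\eta_tY_t$ and $c=\eta_t\hat c_t$. This gives
\[
W_{t+1}
\le\frac{\Phi(\eta_tY_t-\eta_t\hat c_t)-H}{\eta_t}
\le W_t-\ip{\hat c_t}{X_t}+\frac{\eta_t}{2\mu_L}\sum_aX_{a,t}\,\hat c_{a,t}^2 .
\]
We have $W_1=0$, and Lemma~\ref{lem:convex} gives $W_{T+1}\ge\ip{Y_{T+1}}{p}-H/\eta_{T+1}$, where $Y_{T+1}=-\sum_{t=1}^T\hat c_t$. Summing over $t$, we obtain
\begin{equation}\label{eq:path}
\sum_{t=1}^T\ip{\hat c_t}{X_t-p}
\le\frac H{\eta_{T+1}}+\frac1{2\mu_L}\sum_{t=1}^T\eta_t\sum_aX_{a,t}\,\hat c_{a,t}^2 .
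\end{equation}
Take expectations, and apply Proposition~\ref{prop:est} to the $t$-th term on each side, conditionally on $r_t$ and the first $t-1$ stages. This proves \eqref{eq:main}.

The argument uses $\eta_{T+1}$ only as a number in $(0,\eta_T]$, so \eqref{eq:main} also holds with $\eta_T$ in its place. If every $\mu_\ell$ equals $\mu=\sqrt{\neff/2}$, then \eqref{eq:score} reduces to $\Phi(y)=\mu\log\sum_ae^{y_a/\mu}$, so $H=\mu\log n$. Also $\neff/(2\mu)=\mu$. With $\eta_t=\sqrt{\log n/(2t)}$ and $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$, we conclude that
\[
\E[\Reg_p(T)]
\le\frac{\mu\log n}{\eta_T}+\mu\sum_{t=1}^T\eta_t
\le2\mu\sqrt{2T\log n}
=2\sqrt{\neff\log n\cdot T}.\qedhere
\]
\end{proof}

\begin{remark}
The ordering of the uncertainty parameters was used only to ensure that $\mu_\ell/\mu_L\ge1$. Hence \eqref{eq:main} holds for arbitrary positive parameters, even with a separate one for each non-leaf class, if $\mu_L$ is replaced by their minimum.
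\end{remark}

\begin{remark}
The proof of Proposition~\ref{prop:est} does not use that the partitions are nested, and \eqref{eq:path} holds for any non-negative vectors $\hat c_t$. So, for arbitrary partitions $\cS_1,\dots,\cS_L$ with the same additive costs and feedback, the rule $X_{a,t}\propto\exp(\eta_tY_{a,t}/\mu)$ with the estimator \eqref{eq:est} and the tuning above still satisfies \eqref{eq:tuned}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ALT15}
J.~Abernethy, C.~Lee, and A.~Tewari.
Fighting bandits with a new kind of smoothness.
In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem{BCB12}
S.~Bubeck and N.~Cesa-Bianchi.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
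\emph{Foundations and Trends in Machine Learning}, 5(1):1--122, 2012.

\bibitem{RvEGK14}
S.~de~Rooij, T.~van Erven, P.~D. Gr\"unwald, and W.~M. Koolen.
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15:1281--1316, 2014.

\bibitem{EG26}
K.~Eldowa and P.~Gaillard.
Contextual non-convex bandit optimization with two-point feedback.
arXiv:2611.18965, 2026.

\bibitem{ERCMG26}
K.~Eldowa, T.~Rahier, A.~Cablant, P.~Mertikopoulos, and P.~Gaillard.
Leveraging similarities in multi-armed bandits.
arXiv:2606.23414, 2026.

\bibitem{MMRZ22}
M.~Martin, P.~Mertikopoulos, T.~Rahier, and H.~Zenati.
Nested bandits.
In \emph{Proceedings of the 39th International Conference on Machine Learning}, PMLR 162:15093--15121, 2022. arXiv:2206.09348.

\bibitem{McF78}
D.~McFadden.
Modelling the choice of residential location.
In \emph{Spatial Interaction Theory and Planning Models}, North-Holland, 1978.

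\bibitem{MM23}
E.~Melo and D.~M\"uller.
Discrete choice multi-armed bandits.
arXiv:2310.00562, 2023.

\bibitem{MS24}
P.~Mertikopoulos and W.~H. Sandholm.
Nested replicator dynamics, nested logit choice, and similarity-based learning.
arXiv:2407.17815, 2024.

\bibitem{Nes09}
Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 120(1):221--259, 2009.

\end{thebibliography}

\end{document}
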